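\documentclass[technote]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sob}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Local Minima of Learning with Kernel Activation Functions: A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief asks whether a locally optimal network with trainable activations, such as kernel activation functions (KAFs), must predict well. We show that the answer depends on the smoothness of the space in which the activations are learned. In the $C^1$ topology, for every network with at least two hidden layers and nondegenerate weights, every local minimum of the expected risk is Bayes optimal, whatever the data distribution. We then locate the exact point at which this property is lost in two models with $m\ge3$ inputs: networks with two hidden layers, the first of width $m$, and Kolmogorov--Arnold superpositions with any number of terms. In both, it holds in the H\"older space $C^s$ if and only if $s<m/(m-1)$. In these models the function space of the Laplace kernel has no spurious local minima, while that of the Gaussian kernel does. The same exponent relates the bandwidth of a dictionary to the size of the step needed to leave a local minimum. A quantitative form of the argument shows that local search on the empirical risk of a network of fixed size is universally consistent.
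\end{abstract}

\begin{IEEEkeywords}
Local minima, generalization, kernel activation functions, Kolmogorov--Arnold networks.
\end{IEEEkeywords}

\section{Introduction}

A large part of the theory of neural networks (NNs) tries to explain why local optimization of a non-convex risk produces good predictors. When the activation functions are fixed, local optimality alone guarantees little. Spurious local minima occur for rectified units \cite{safran}, for smooth activations \cite{ding}, and under very general conditions on the target \cite{christof}.

Most positive results add neurons. They assume a layer as wide as the training set or as the span of all possible features \cite{nguyen,venturi}, or they pass to infinite width \cite{petit}. Another approach adds a special unit and a regularizer, and concerns the training error of a classifier \cite{liang}. None of these covers the expected risk of a network of fixed size under an arbitrary distribution.

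Flexibility can also be added by training the activations, as in networks with kernel activation functions (KAFs) \cite{kafnets} and in Kolmogorov--Arnold networks \cite{kan}. For Gaussian KAFs, Cirillo \emph{et al.} \cite{cirillo} used the stability theory of \cite{hardt} to bound the gap between test and training error of stochastic gradient descent (SGD). Such a bound does not say whether either error is small. Other analyses concern global minimizers \cite{horowitz}, or gradient descent under a tangent-kernel separability assumption \cite{wang}. The authors of \cite{cirillo} close by asking for a theory that covers other kernels, and the formulation of \cite{marra} in which the activations range over a function space. We take up both points and ask when, in such a space, a local minimum is a good predictor.

\subsubsection*{Contributions of the paper}
We prove that trainable activations remove spurious local minima without any additional neurons, provided that their space is rough enough (Theorem~\ref{th:flex}). We also prove that spurious minima reappear at the H\"older exponent $m/(m-1)$, however wide the second layer is (Theorem~\ref{th:rigid}). For the two models in the abstract, the two results meet exactly, endpoint included. We are not aware of an earlier threshold of this kind for the risk of a NN. Theorem~\ref{th:stat} carries the positive result over to approximate local minima of the empirical risk.

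The contrast between rough and smooth inner functions is classical for the \emph{representation} of functions by superpositions \cite{kolmogorov,vitushkin}; our threshold concerns optimization and lies strictly above $C^1$. The idea of making progress with small, rapidly oscillating perturbations comes from Nash's corrugations \cite{nash}, where flexibility also gives way to rigidity at higher H\"older exponents \cite{conti}. Creating a local minimum by moving the target orthogonally to the model is a familiar device (see, e.g., \cite{christof}). The new ingredients are a resonance identity across the layers of a network and a matching estimate that excludes resonances at the critical exponent.

\subsubsection*{Organization of the paper}
Section~\ref{sec:pre} recalls basic facts about the risk, and Section~\ref{sec:kaf} defines the models. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:end} discusses their limits.

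\section{Preliminaries}
\label{sec:pre}

Let $(x,y)$ follow an arbitrary distribution with $x\in[0,1]^m$. The loss $\ell(y,u)\ge0$ is convex in $u\in\R$, its derivative in $u$ is $\beta$-Lipschitz, and $\E\,\ell(y,0)<\infty$. The square and logistic losses are the main examples. The expected risk of $f$, and its empirical risk on an i.i.d. sample $S$ of size $n$, are
\[
R[f]\triangleq\E\,\ell(y,f(x)),\quad R_S[f]\triangleq\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)).
\]

\begin{definition}
A function $f$ is \emph{Bayes optimal} if $R[f]\le R[u]$ for every bounded measurable $u$.
\end{definition}

For bounded $f$, define the residual $r\triangleq\partial_u\ell(y,f(x))$ and its transform $\hat r(\xi)\triangleq\E[re^{\ii\xi\cdot x}]$. The residual is integrable because $r^2\le2\beta\ell$. For every bounded function $\Delta$,
\begin{equation}
0\le R[f+\Delta]-R[f]-\E[r\Delta]\le\tfrac\beta2\E[\Delta^2].
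\label{eq:smooth}
\end{equation}
If $\hat r\equiv0$, then $\E[r\mid x]=0$, and \eqref{eq:smooth} shows that $f$ is Bayes optimal. Hence any other $f$ has $\hat r(\xi)\ne0$ for some $\xi$.

\begin{definition}
For $s\ge1$, $C^s$ is the space of functions on $\R$ with bounded continuous derivatives of orders $0,\dots,\lfloor s\rfloor$, the last being $(s-\lfloor s\rfloor)$-H\"older when $s$ is not an integer. We write $\Sob^k$ for the $L^2$-Sobolev space of order $k$.
\end{definition}

Up to equivalence of norms, the reproducing kernel Hilbert space (RKHS) of the Laplace kernel is $\Sob^1$. That of the Mat\'ern kernel of order $\nu$ is $\Sob^{\nu+1/2}$, and it embeds in $C^{3/2}$ for $\nu\ge3/2$. The RKHS of a Gaussian kernel embeds in every $C^s$.

\section{Kernel activation functions}
\label{sec:kaf}

We consider a fully connected NN with $L$ hidden layers of widths $H_1,\dots,H_L$:
\begin{equation}
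\begin{gathered}
g_1=W_1x+b_1,\qquad g_{l+1}=W_{l+1}a_l(g_l)+b_{l+1},\\
f(x)=v\cdot a_L(g_L)+c.
\end{gathered}
\label{eq:net}
\end{equation}
Here $a_l$ applies a separate function $a_{lj}$ to each coordinate $g_{lj}$. The weights are \emph{nondegenerate} if $W_1$ has rank $m$ and no entry of $W_2,\dots,W_L$ or $v$ vanishes. If $H_1\ge m$, almost all weights are nondegenerate.

\begin{definition}
A Gaussian \emph{KAF} \cite{kafnets} is a function
\[
a(t)=\sum_{k=1}^D\alpha_ke^{-\gamma(t-d_k)^2},
\]
where $d_1,\dots,d_D$ are equally spaced from $-B$ to $B$. A network whose activations are all KAFs is a \emph{Kafnet}.
\end{definition}

To remove the dependence on a particular dictionary, we let each activation range over a normed space $\mathcal H$ of functions.

\begin{definition}
A network is an \emph{$\mathcal H$-local minimum} if, for some $\eps>0$, its risk cannot be lowered by changing each activation by at most $\eps$ in $\mathcal H$. It is a \emph{joint} local minimum if this remains true when all weights and biases may also change by at most $\eps$. It is \emph{spurious} if it is not Bayes optimal.
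\end{definition}

We use the same terms for Kolmogorov--Arnold superpositions, in which all the univariate functions are trainable:
\begin{equation}
f(x)=\sum_{q=1}^H\Phi_q\Big(\sum_{p=1}^m\phi_{qp}(x_p)\Big).
\label{eq:ka}
\end{equation}

\section{Local minima and generalization of Kafnets}
\label{sec:main}

The proofs are deferred to Section~\ref{sec:proof}. Throughout, we write
\[
M\triangleq H_1+\dots+H_{L-1},\qquad s_*\triangleq\frac m{m-1}.
\]

\begin{theorem}[Absence of spurious minima]
\label{th:flex}
Consider a network \eqref{eq:net} with $L\ge2$, nondegenerate weights and activations in $\mathcal H$. Assume one of the following:
\begin{enumerate}
\item $\mathcal H=C^1$;
\item $\mathcal H=C^s$ with $1<s<2$ and $M(s-1)<s$, and either $L=2$ or the activations of the network lie in $C^2$;
\item $\mathcal H=\Sob^1$ and $L=2$.
\end{enumerate}
If the network is an $\mathcal H$-local minimum, then it is Bayes optimal. The same holds for \eqref{eq:ka}, with $L=2$ and $M=m$.
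\end{theorem}

Equivalently, every such network that is not Bayes optimal is improved by an arbitrarily small change of its activations. The weights can stay frozen, and all layers after the first may have width one.

\begin{theorem}[Spurious minima at the critical exponent]
\label{th:rigid}
Let $m\ge3$, $H\ge1$ and $\gamma,B>0$, and let $\ell$ be the square or the logistic loss. For every sufficiently large $D$ there are a Kafnet $f$ with $L=2$, $H_1=m$, $H_2=H$ and nondegenerate weights, and a distribution with $x$ uniform and $\E[y\mid x]$ infinitely differentiable, such that $f$ is a spurious joint $C^{s_*}$-local minimum. More precisely, for some $c_0>0$, all networks $\tilde f$ in a neighborhood satisfy
\[
R[\tilde f]\ge R[f]+c_0\|\tilde f-f\|_{L^2}^2.
\]
The same $f$ is a spurious $C^{s_*}$-local minimum of \eqref{eq:ka}.
\end{theorem}

When $M=m$, the condition $M(s-1)<s$ reads $s<s_*$. Since $s_*\le3/2$ for $m\ge3$, the embeddings of Section~\ref{sec:pre} immediately give the following.

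\begin{corollary}[The threshold]
Let $m\ge3$, $H\ge1$ and $s\ge1$. Consider either \eqref{eq:ka}, or \eqref{eq:net} with $L=2$, $H_1=m$, $H_2=H$ and nondegenerate weights. There are no spurious $C^s$-local minima, for any distribution and loss, if and only if
\[
s<\frac m{m-1}.
\]
Moreover, there are none in the RKHS of the Laplace kernel, whereas they exist in the RKHS of every Gaussian kernel and of every Mat\'ern kernel of order at least $3/2$.
\end{corollary}

The threshold also has a meaning for finite dictionaries. Fix $\nu>0$ and an interval containing all pre-activations in its interior. Cover the interval by a grid $(d_k)$ of step $h=\gamma^{-1/2-\nu}$. A \emph{$\gamma$-refinement of size $\sigma$} adds to each activation a KAF on this grid with $|\alpha_k|\le\sigma h\sqrt\gamma$, so that the added function is $\mathcal O(\sigma)$ uniformly.

\begin{corollary}[Role of the bandwidth]
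\label{cor:band}
Let $L=2$ and $H_1=m\ge3$, and fix a Kafnet with nondegenerate weights that is not Bayes optimal. For every $s<s_*$ and all large $\gamma$, some $\gamma$-refinement of size $\gamma^{-s/2}$ lowers its risk. For the Kafnet of Theorem~\ref{th:rigid} there is $c_1>0$ such that, for all $\gamma\ge1$, no $\gamma$-refinement of size $c_1\gamma^{-s_*/2}$ does so.
\end{corollary}

Finally we turn to finite samples. Let $\Lambda\triangleq1+\max_{l,j}\|a_{lj}\|_{C^1}$. A network is an \emph{$(\eps,\tau)$-local minimum} of $R_S$ if no change of the activations by at most $\eps\Lambda$ in $C^1$ lowers $R_S$ by more than $\tau$.

\begin{theorem}[Generalization of approximate local minima]
\label{th:stat}
Let $L=2$, freeze nondegenerate weights with $c=0$, and take the square loss with $|y|\le1$. For each $\eps\in(0,1]$ there are $C,\tau_0>0$, depending only on $\eps$ and the frozen parameters, with the following property. Let $0<\tau\le\tau_0$, and let $f_S$ be any measurable choice of an $(\eps,\tau)$-local minimum of $R_S$ with $R_S[f_S]\le1$ and $\Lambda\le\Lambda_0$. Then
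\begin{equation}
\E R[f_S]\le R[u]+C\Big(1+\sum_j|c_j|\Big)\sqrt\tau+\frac{C\Lambda_0^3}{\sqrt n}
\label{eq:oracle}
\end{equation}
for every finite sum $u=\mathrm{Re}\sum_jc_je^{\ii\xi_j\cdot x}$ with $|\xi_j|\le\tau^{-1/4}$.

In particular, let $\tau=12\eps/\log n$. Start from zero activations, and keep making arbitrary changes of size at most $\eps\Lambda$ that lower $R_S$ by more than $\tau$, for as long as possible. This stops after at most $1/\tau$ steps, and the expected risk of the output tends to the Bayes risk for every distribution.
\end{theorem}

\section{Proof of the main theorems}
\label{sec:proof}

\subsection{Notational conventions and outline of the proof}

A tilde marks quantities of a perturbed network, $\mathbf e_p$ is a coordinate vector, and $\langle\omega\rangle\triangleq1+|\omega|$. The constant $C$ may change from line to line.

For Theorem~\ref{th:flex}, we add a wave of frequency $N$ and amplitude $\lambda$ to one neuron of the last hidden layer. We then add waves of a similar size to the $M$ lower neurons, chosen to cancel its oscillation. What survives is a slowly varying term of size $\lambda(N\lambda)^M$, while the cost is $\lambda^2$. A small $C^s$ norm permits $\lambda\approx N^{-s}$, so the gain prevails when $M(s-1)<s$. For Theorem~\ref{th:rigid}, we construct a network at which every perturbation has a quadratic cost, and a residual for which no perturbation gains more.

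\subsection{A resonant perturbation}

Fix $\xi\in\R^m$, $N,\lambda>0$ and $\eta\in(0,1]$. Choose $\omega_1$ with $W_1^\top\omega_1=\xi$ and $|\omega_1|\le C|\xi|$. Put $\omega_l=N\mathbf e_1$ for $2\le l\le L$, and $U_l=W_{l+1}^\top\omega_{l+1}$ for $l<L$. By nondegeneracy, each entry of $U_l$ is a nonzero constant times $N$.

Let $\theta_{lj}$, $l<L$, be independent uniform phases, and let $\Theta$ be their sum. We add to $a_{lj}$, for $l<L$, and to $a_{L1}$ the functions
\begin{align}
\delta_{lj}(t)&=\frac\eta{U_{lj}}\sin\big(\omega_{lj}t-U_{lj}a_{lj}(t)+\theta_{lj}\big),
\label{eq:low}\\
\delta_{L1}(t)&=\frac\lambda{v_1}\cos(Nt-\Theta+\vartheta).
\label{eq:top}
\end{align}
Let $\Delta$ be the change in $f$ caused by \eqref{eq:low} alone, and let $\|\Delta\|_\infty$ be its supremum over inputs and phases.

\begin{lemma}
\label{lem:res}
For a suitable constant $\vartheta$,
\begin{multline}
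\E_\theta R[\tilde f]-R[f]\le-\lambda(\eta/3)^M|\hat r(\xi)|\\
+\E[r\,\E_\theta\Delta]+\beta\big(\lambda^2+\|\Delta\|_\infty^2\big).
\label{eq:gain}
\end{multline}
If $L=2$, there are random variables $|Y_q|\le C\eta/N$ such that
\begin{equation}
\E_\theta\Delta=\sum_qv_qe_q(g_{2q}),\quad e_q(t)\triangleq\E\,a_{2q}(t+Y_q)-a_{2q}(t).
\label{eq:bias}
\end{equation}
\end{lemma}

\begin{proof}
The Bessel function $J_1$ satisfies
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\ii\theta}e^{\ii\eta\sin(z+\theta)}d\theta=J_1(\eta)e^{\ii z},
\]
and $J_1(\eta)\ge\eta/2-\eta^3/16\ge\eta/3$. By the definition of $U_l$,
\[
e^{\ii\omega_{l+1}\cdot\tilde g_{l+1}}=e^{\ii\omega_{l+1}\cdot b_{l+1}}\prod_je^{\ii U_{lj}(a_{lj}+\delta_{lj})(\tilde g_{lj})}.
\]
The vector $\tilde g_l$ depends only on the phases of layers below $l$. Multiplying the $j$th factor by $e^{-\ii\theta_{lj}}$ and averaging over $\theta_{lj}$ therefore turns it into $J_1(\eta)e^{\ii\omega_{lj}\tilde g_{lj}}$. Doing this for $l=L-1,\dots,1$ gives
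\[
\E_\theta\,e^{\ii(N\tilde g_{L1}-\Theta)}=J_1(\eta)^Me^{\ii\sum_l\omega_l\cdot b_l}\,e^{\ii\xi\cdot x}.
\]
Now $\tilde f-f=\Delta+\lambda\cos(N\tilde g_{L1}-\Theta+\vartheta)$. We can choose $\vartheta$ so that the last term has average correlation $-\lambda J_1(\eta)^M|\hat r(\xi)|$ with $r$. Then \eqref{eq:smooth} gives \eqref{eq:gain}.

If $L=2$, then $\tilde g_{2q}-g_{2q}$ is a fixed linear combination of sines of independent uniform angles. Its law does not depend on $x$, which proves \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:flex}}

Suppose that $f$ is a local minimum and $\hat r(\xi)\ne0$. Fix a small $\eps>0$, put $s=1$ in cases 1) and 3), and set
\[
\lambda=\eps N^{-s},\qquad\eta=\eps N^{1-s},\qquad N\to\infty.
\]
Thus $\eta/N=\lambda$. We show that the right side of \eqref{eq:gain} is eventually negative, while the perturbations have norm at most $C\eps$. Some choice of phases then contradicts local minimality.

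When $L=2$, the output is affine in the second-layer activations. Local minimality and \eqref{eq:smooth} give $\E[r\,e(g_{2q})]=0$ for all $e\in\mathcal H$. By \eqref{eq:bias},
\begin{equation}
\E[r\,\E_\theta\Delta]=0\quad\text{if }L=2.
\label{eq:nobias}
\end{equation}

Consider cases 1) and 2). The derivative of the argument of the sine in \eqref{eq:low} is $\mathcal O(N)$ in the uniform and $(s-1)$-H\"older norms. So the sine has $C^s$ norm $\mathcal O(N^s)$, and all perturbations have norm at most $C\eps$. The activations are Lipschitz, hence $|\tilde g_l-g_l|\le C\lambda$ and $\|\Delta\|_\infty\le C\lambda$.

Let $\varpi$ be a modulus of continuity of all the $a_{lj}'$ on a compact interval containing the pre-activations. Then
\[
a_{lj}(\tilde g_{lj})-a_{lj}(g_{lj})=a_{lj}'(g_{lj})(\tilde g_{lj}-g_{lj})+\mathcal O(\lambda\varpi(C\lambda)).
\]
Also $\E_\theta\delta_{lj}(\tilde g_{lj})=0$ for $l<L$, because $\theta_{lj}$ is independent of $\tilde g_{lj}$. Induction over the layers yields $|\E_\theta\Delta|\le C\lambda\varpi(C\lambda)$.

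In case 1), the gain in \eqref{eq:gain} is a positive constant times $\lambda$, and the other terms are $o(\lambda)$. In case 2), the other terms are $\mathcal O(\lambda^2)$, by \eqref{eq:nobias} or because $\varpi(t)\le Ct$. The gain is of order $\lambda N^{-M(s-1)}$, which is larger since $M(s-1)<s$.

In case 3), multiply the perturbations by a fixed smooth cutoff equal to one on all the pre-activations. Their $\Sob^1$ norms are at most $C\eps$. For $a\in\Sob^1$ we have, uniformly in $t$,
\[
|a(t+z)-a(t)|^2\le|z|\,\Big|\int_t^{t+z}(a')^2\Big|=o(|z|).
\]
Hence $\|\Delta\|_\infty^2=o(\lambda)$, and \eqref{eq:nobias} concludes the argument.

For \eqref{eq:ka}, apply the same perturbation to the first summand, which is a network with $W_1=I$, $H_2=1$ and unit weights above the first layer. \hfill$\square$

\subsection{Some intermediate results for Theorem~\ref{th:rigid}}

In this subsection $s=s_*\in(1,3/2]$, and $\|\cdot\|$ denotes an $L^2$ norm.

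\subsubsection*{The network}
Let $\phi(t)=e^{-\gamma(t-3)^2}$. On $[-1,2]$ we have $\phi'>0$, and $\phi''$ is not constant. Take $W_1=I$ and let the $p$th first-layer neuron compute $\phi(x_p)$; this is the last dictionary element with bias $B-3$. With $w_{qp}=q^p$, set
\[
g_q(x)=\sum_{p=1}^mw_{qp}\phi(x_p),\qquad f=\sum_{q=1}^H\Phi_q(g_q).
\]
Let $w_q=(w_{qp})_p$. For $q\ne q'$, no entry of $w_q\pm w_{q'}$ vanishes. Since $m\ge3$, the vectors $w_q,w_{q'},\mathbf e_p$ are linearly independent for every $p$.

Let $\mathcal I$ be a compact interval containing the ranges of the $g_q$ in its interior. For a large $K$, fixed below, choose KAFs $\Phi_q$ with
\begin{equation}
|\Phi_q'(t)-\cos(Kt)|\le1/K\quad\text{on }\mathcal I.
\label{eq:Phi}
\end{equation}
This is possible for all large $D$. Indeed, the Gaussians centered in $[-B,B]$ are limits of dictionary elements as $D\to\infty$. Their span is dense in $C^1(\mathcal I)$, because a compactly supported distribution whose convolution with a Gaussian vanishes on an interval is zero. Below, $C$ is independent of $K$ and of the $\Phi_q$, while $C_\Phi$ may depend on them.

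\subsubsection*{Nearby networks}
Perturb all weights and biases by at most $\eps$, and all activations by at most $\eps$ in $C^s$. Absorbing scalings and constants into the univariate functions, we can write $\tilde f=\sum_q\tilde\Phi_q(\tilde g_q)$ with
\begin{equation}
\tilde g_q=\sum_p(w_{qp}\phi+u_{qp})(z_p),\qquad z=(I+A)x.
\label{eq:near}
\end{equation}
The matrix $A$ has zero diagonal, and
\[
|A|+\|u_{qp}\|_{C^s[-1,2]}\le C\eps,\qquad\sup_{\mathcal I}|\tilde\Phi_q'-\Phi_q'|\le C_\Phi\eps.
\]
We impose no relation between the $u_{qp}$ for different $q$, so perturbations of \eqref{eq:ka} are included, with $A=0$.

Two normalizations preserve these bounds. First, we replace $\tilde g_q$ by an affine function of itself, with coefficients within $C\eps$ of those of the identity, and compensate in $\tilde\Phi_q$. We do this so that $\delta_q\triangleq\tilde g_q-g_q$ is orthogonal to $1$ and $g_q$. This requires solving a $2\times2$ linear system, which is invertible at $\eps=0$. Second, we move constants so that $\int_0^1u_{qp}=0$ for $p\ge2$. Define
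\[
\rho\triangleq|A|+\sum_{q,p}\|u_{qp}\|_{L^2(0,1)}.
\]
The mean value theorem gives $\delta_q=\delta_q^0+\mathcal O(\eps|A|)$, where
\begin{equation}
\delta_q^0\triangleq\sum_pu_{qp}(x_p)+\sum_{k\ne l}A_{kl}w_{qk}\phi'(x_k)x_l.
\label{eq:lin}
\end{equation}

\begin{lemma}
\label{lem:cost}
If $K$ is large enough and then $\eps$ is small enough, $\rho\le C\|\tilde f-f\|$.
\end{lemma}

\begin{proof}
We use the coordinates $t_p=\phi(x_p)$, which range over a box and change $L^2$ norms by bounded factors. In them $g_q=w_q\cdot t$. By \eqref{eq:Phi} and the mean value theorem,
\begin{equation}
\tilde f-f=\sum_q(\tilde\Phi_q-\Phi_q)(g_q)+\sum_q\cos(Kg_q)\delta_q^0+\mathcal E,
\label{eq:expand}
\end{equation}
with $\|\mathcal E\|\le C(K^{-1}+C_\Phi\eps)\rho$. Put
\[
\Xi\triangleq\|\tilde f-f\|+(K^{-1}+C_\Phi\eps)\rho.
\]

\emph{Step 1: isolating one neuron.} Fix $q$, a coordinate $p$ and a vector $\mathbf v\perp w_q$. Let $\chi(t)=V(t_p)\chi_1$, where $V\in\Sob^1$ vanishes at both ends of its interval, and $\chi_1$ is a smooth compactly supported function of the other coordinates. We claim that
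\begin{equation}
\Big|\int\delta_q^0\,\partial_{\mathbf v}\chi\,dt\Big|\le C\,\Xi\,\|V'\|,
\label{eq:test}
\end{equation}
where $C$ may depend on $\mathbf v$ and $\chi_1$. We may assume $\|V'\|=1$. For $q'\ne q$, choose $\mathbf v_{q'}$ orthogonal to $\mathbf e_p$ and $w_{q'}$, with $\mathbf v_{q'}\cdot w_q=1$. Define
\[
T\triangleq\Big(\prod_{q'\ne q}\frac{\partial_{\mathbf v_{q'}}}{\ii K}\Big)\partial_{\mathbf v}\big(e^{\ii Kg_q}\chi\big).
\]
The function $V$ is differentiated at most once. Hence $T=e^{\ii Kg_q}\partial_{\mathbf v}\chi+\mathcal O(1/K)$ in $L^2$. For every $q'$, including $q$, the function $T$ is the derivative in a direction orthogonal to $w_{q'}$ of a function supported in the box. So $T$ annihilates the first sum in \eqref{eq:expand}.

Integrate \eqref{eq:expand} against $T$ and expand the cosines into exponentials. Up to an error $C\Xi$, we obtain $\frac12\int\delta_q^0\partial_{\mathbf v}\chi$ plus terms of the form
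\[
\frac12\int e^{\ii K(w_q\pm w_{q'})\cdot t}\,\delta_{q'}^0\,\partial_{\mathbf v}\chi\,dt,
\]
in which every entry of $w_q\pm w_{q'}$ is nonzero. Each summand of $\delta_{q'}^0$ is smooth or depends on a single coordinate $t_k$. One integration by parts in a coordinate other than $t_p$ and $t_k$ bounds these terms by $C\rho/K$. This proves \eqref{eq:test}, which we use below with finitely many choices of $\mathbf v$ and $\chi_1$.

\emph{Step 2: the matrix $A$.} Let $X=\phi^{-1}$ and $P=\phi'\circ X$. For $k\ne l$, choose $\mathbf v\perp w_q$ with $l$th entry $1$ and $k$th entry $0$. By \eqref{eq:lin},
\begin{align*}
\partial_{\mathbf v}\partial_k\partial_l\delta_q^0={}&A_{kl}w_{qk}P'(t_k)X''(t_l)\\
&+A_{lk}w_{ql}X'(t_k)P''(t_l).
\end{align*}
Since $P'/X'=\phi''\circ X$ is not constant, $P'$ and $X'$ are linearly independent. Also $X''\not\equiv0$. So there is a product $\chi_2$ of univariate test functions whose integral against the right side is $A_{kl}$. Taking $\chi=\partial_k\partial_l\chi_2$ in \eqref{eq:test} gives $|A|\le C\Xi$.

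\emph{Step 3: the functions $u_{qp}$.} Take $\mathbf v$ with $p$th entry $1$, and take $\int\chi_1=1$ and $\int V=0$. The additive part of $\delta_q^0$ then contributes exactly $\int u_{qp}V'\,dt_p$ to \eqref{eq:test}, and the rest is controlled by Step 2. Here $V'$ can be any $L^2$ function orthogonal to affine functions. Thus $u_{qp}$ is within $C\Xi$ of an affine function of $t_p$, and $\delta_q^0$ is within $C\Xi$ of an affine function of $t$.

Next take $\int\chi=1$ and let $\mathbf v$ run over a basis of $w_q^\perp$. By \eqref{eq:test}, $\delta_q^0$ is within $C\Xi$ of the span of $1$ and $g_q$. Since $\delta_q$ is orthogonal to this span, $\|\delta_q^0\|\le C\Xi$. By Step 2, also $\|\sum_pu_{qp}(x_p)\|\le C\Xi$, and these summands are orthogonal by our second normalization. We conclude that $\rho\le C\Xi$. For $K$ large and $\eps$ small, the multiple of $\rho$ in $\Xi$ can be moved to the left side.
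\end{proof}

\begin{lemma}
\label{lem:gain}
There is a nonzero smooth function $\psi$, compactly supported in $(0,1)^m$, such that for all small $\eps$, all $q$ and all $F\in C^s$,
\begin{equation}
\Big|\int\psi\,F(\tilde g_q)\,dx\Big|\le C\|F\|_{C^s}\,\rho^2.
\label{eq:quad}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $\psi$.} We require $\psi$ to be orthogonal to
\begin{equation}
G(g_q,x_k)\quad\text{and}\quad\phi'(x_p)\,G(g_q,x_k)
\label{eq:orth}
\end{equation}
for all $q,k,p$ and all continuous $G:\R^2\to\R$. By density it suffices to consider smooth $G$. We use a classical count of derivatives. At any point, the Taylor polynomials of order $n$ of the functions \eqref{eq:orth} are spanned by those obtained from the monomials $G$ of degree at most $n$. Their span has dimension $\mathcal O(n^2)$. For large $n$ this is less than $\binom{n+m}m$, because $m\ge3$. On an open set where the dimension is maximal, there is therefore a nonzero differential operator $\mathcal P$ with smooth coefficients that annihilates all the functions \eqref{eq:orth}. Take $\psi=\mathcal P^*\psi_0$, for a test function $\psi_0$ on that set with $\mathcal P^*\psi_0\ne0$.

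\emph{Step 2: Fourier expansion.} A function $F\in C^s$ supported in a fixed interval satisfies
\begin{equation}
|\hat F(\omega)|\le C\|F\|_{C^s}\langle\omega\rangle^{-s}.
\label{eq:decay}
\end{equation}
We may cut off $F$ outside the range of $\tilde g_q$. By Fourier inversion, it then suffices to prove
\begin{equation}
\int\langle\omega\rangle^{-s}|Z(\omega)|\,d\omega\le C\rho^2,\quad Z(\omega)\triangleq\int\psi\,e^{\ii\omega\tilde g_q}dx.
\label{eq:goal}
\end{equation}
We now change variables to $t_p=w_{qp}\phi(z_p)$, and write $u_p$ for $u_{qp}$ as a function of $t_p$. Then $\psi\,dx=\psi_A(t)\,dt$, where $\psi_A(t)$ is jointly smooth in $(A,t)$. Its support lies in a fixed compact subset of the box corresponding to $z\in(0,1)^m$. Let
\[
k_p(t)\triangleq e^{\ii\omega(t+u_p(t))}-e^{\ii\omega t}.
\]
By \eqref{eq:near}, $Z=\sum_{\mathcal S\subseteq\{1,\dots,m\}}Z_{\mathcal S}[\psi_A]$, where
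\[
Z_{\mathcal S}[\Psi]\triangleq\int\Psi(t)\prod_{p\in\mathcal S}k_p(t_p)\prod_{p\notin\mathcal S}e^{\ii\omega t_p}\,dt.
\]

\emph{Step 3: terms with $|\mathcal S|<m$.} We have $\|k_p\|_{L^1}\le C|\omega|\rho$. Integrating by parts $m$ times in a coordinate outside $\mathcal S$ gives
\[
|Z_{\mathcal S}[\Psi]|\le C\|\Psi\|_{C^m}\,\rho^{|\mathcal S|}.
\]
This is at most $C\rho^2$ when $|\mathcal S|\ge2$ and $\Psi=\psi_A$.

If $\mathcal S=\{p\}$, then $Z_{\mathcal S}[\psi_0']=0$, where $\psi_0'$ denotes $\psi_A$ at $A=0$. Indeed, at $A=0$ the product in the integrand is a function of $(g_q,x_p)$. We may therefore take $\Psi=\psi_A-\psi_0'$, which gives the bound $C|A|\rho$.

Finally, $Z_\emptyset[\psi_A]=\int\psi\exp(\ii\omega\sum_pw_{qp}\phi(z_p))\,dx$. It vanishes at $A=0$. So does its derivative in $A_{kl}$, which is a multiple of $\int\psi\,\phi'(x_k)x_le^{\ii\omega g_q}dx$. Subtracting from $\psi_A$ its first-order Taylor polynomial in $A$ gives the bound $C|A|^2$. Since $s>1$, all these terms satisfy \eqref{eq:goal}.

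\emph{Step 4: the term with $|\mathcal S|=m$.} Expand $\psi_A$ in a Fourier series on the box and multiply by fixed cutoffs in each coordinate. This writes $\psi_A$ as a sum of products $\prod_p\zeta_p(t_p)$ of test functions, with a common compact support, such that $\sum\prod_p\|\zeta_p\|_{C^2}\le C$. It suffices to treat one product with all $\|\zeta_p\|_{C^2}\le1$.

Let $\iota_p$ be the inverse of $t\mapsto t+u_p(t)$, and let $\Gamma_p'=\zeta_p$. The function $E_p\triangleq\Gamma_p\circ\iota_p-\Gamma_p$ is compactly supported, and
\[
\|E_p\|_{C^s}\le C,\qquad\|E_p\|\le C\rho.
\]
The second bound follows from $|E_p|\le|u_p\circ\iota_p|$. A change of variables and an integration by parts give
\[
\int\zeta_pk_p\,dt=-\ii\omega\int E_p(t)e^{\ii\omega t}dt=-\ii\omega\hat E_p(-\omega).
\]
Applying \eqref{eq:decay} to $E_3,\dots,E_m$, we obtain
\[
\langle\omega\rangle^{-s}\prod_{p=1}^m\Big|\int\zeta_pk_p\,dt\Big|\le C\langle\omega\rangle^{m-s(m-1)}\,|\hat E_1\hat E_2|(-\omega).
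\]
The exponent is zero, precisely because $s=m/(m-1)$. By the Cauchy--Schwarz and Plancherel theorems, the integral of the right side is at most $C\|E_1\|\|E_2\|\le C\rho^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rigid} and Corollary~\ref{cor:band}}

By \eqref{eq:orth}, $\int\psi f\,dx=0$. Lemma~\ref{lem:gain} with $F=\tilde\Phi_q$, followed by Lemma~\ref{lem:cost}, gives
\begin{equation}
\Big|\int\psi\,(\tilde f-f)\,dx\Big|\le C_\Phi\|\tilde f-f\|^2.
\label{eq:reach}
\end{equation}
Let $x$ be uniform and let $\mu>0$ be small. For the square loss, take $y=f(x)+\mu\psi(x)$. For the logistic loss, take $y\in\{0,1\}$ with mean $(1+e^{-f(x)})^{-1}+\mu\psi(x)$. In both cases $\E[r\mid x]$ is a nonzero multiple of $\mu\psi$, so $f$ is not Bayes optimal. Both losses are strongly convex on bounded sets. Hence, for some $c_0>0$ independent of $\mu$,
\[
R[\tilde f]-R[f]\ge2c_0\|\tilde f-f\|^2-2\mu\Big|\int\psi\,(\tilde f-f)\,dx\Big|.
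\]
By \eqref{eq:reach}, taking $\mu\le c_0/(2C_\Phi)$ proves Theorem~\ref{th:rigid}. \hfill$\square$

We turn to Corollary~\ref{cor:band}. The $j$th derivative of a $\gamma$-refinement of size $\sigma$ is $\mathcal O(\sigma\gamma^{j/2})$ for $j\le2$. By interpolation, its $C^{s_*}$ norm is $\mathcal O(\sigma\gamma^{s_*/2})$. The second claim thus follows from Theorem~\ref{th:rigid}.

For the first claim we may assume $s>1$. Choose $s<s'<s_*$ and $N=\gamma^{s/(2s')}$. Since KAFs lie in $C^2$, the proof of Theorem~\ref{th:flex} with exponent $s'$ applies without using local minimality. It gives perturbations $\delta$ that lower the risk by at least $N^{-C}$ and satisfy $\|\delta^{(j)}\|_\infty\le C_j\eps N^{j-s'}$ for all $j$. Cut them off smoothly inside the interval covered by the grid.

We approximate $\delta$ by Gaussian quasi-interpolation, as in \cite{mazya}. Let $\mathcal G(t)=\sqrt{\gamma/\pi}\,e^{-\gamma t^2}$ and
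\[
\bar\delta\triangleq\sum_{j<n}\frac{\delta^{(2j)}}{j!\,(-4\gamma)^j}.
\]
Taylor's formula for the heat semigroup gives $\mathcal G*\bar\delta=\delta+\mathcal O((N^2/\gamma)^n)$. By the Euler--Maclaurin formula, the KAF $h\sum_k\bar\delta(d_k)\mathcal G(t-d_k)$ differs from $\mathcal G*\bar\delta$ by $\mathcal O((h\sqrt\gamma)^n)$. For large $n$, both errors are negligible compared with the decrease in risk. Since $|\bar\delta|\le C\eps N^{-s'}=C\eps\gamma^{-s/2}$, this refinement has the required size when $\eps$ is small. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:stat}}

Write $f=f_S$. We apply Lemma~\ref{lem:res} to the empirical distribution, whose expectation we denote by $\E_S$. Take $|\xi|\le\tau^{-1/4}$ and
\[
\lambda=\sqrt\tau,\qquad\eta=c_2\eps,\qquad N=\eta\Lambda/\sqrt\tau,
\]
with $c_2>0$ a small constant. By \eqref{eq:low} and \eqref{eq:top}, the perturbations have $C^1$ norm at most $C\tau^{1/4}+Cc_2\eps\Lambda$. This is at most $\eps\Lambda$ when $c_2$ and $\tau_0$ are small. Also $\|\Delta\|_\infty\le C\Lambda\eta/N=C\sqrt\tau$.

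The functions in \eqref{eq:bias} satisfy $|e_q|\le C\sqrt\tau$ and $|e_q'|\le2\Lambda$. So we may add $\pm\eps e_q/3$ to the second-layer activations. Approximate local minimality and \eqref{eq:smooth} then give $|\E_S[r\,\E_\theta\Delta]|\le C\tau$. The left side of \eqref{eq:gain} is at least $-\tau$, and therefore
\[
|\hat r(\xi)|\le C\sqrt\tau\qquad\text{for }|\xi|\le\tau^{-1/4}.
\]

Next, multiply the second-layer activations by $1\pm\sqrt\tau$. Since $R_S[f]\le1$ and $|y|\le1$, we have $\E_Sf^2\le4$, and we obtain $|\E_S[rf]|\le5\sqrt\tau$. As in the analysis of greedy approximation \cite{barron}, convexity now gives
\begin{equation}
R_S[f]-R_S[u]\le\E_S[r(f-u)]\le C\Big(1+\sum_j|c_j|\Big)\sqrt\tau.
\label{eq:emp}
\end{equation}

It remains to pass to the expected risk. The networks with $\Lambda\le\Lambda_0$ are bounded by $C\Lambda_0$. To approximate one uniformly within $t$, it suffices to approximate its first-layer activations within $t/(C\Lambda_0)$ on a fixed interval, and its second-layer activations within $t/C$ on an interval of length $C\Lambda_0$. All of these are $\Lambda_0$-Lipschitz, so the class has metric entropy at most $C\Lambda_0^2/t$. The loss is $C\Lambda_0$-Lipschitz on the relevant range. Dudley's entropy integral \cite[Ch.~2]{vdv} gives
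\[
\E\sup_{\Lambda\le\Lambda_0}|R-R_S|\le C\Lambda_0^{5/2}/\sqrt n.
\]
Together with \eqref{eq:emp} and $\E R_S[u]=R[u]$, this proves \eqref{eq:oracle}.

The local search starts with $R_S\le1$ and $\Lambda=1$, and each step multiplies $\Lambda$ by at most $1+\eps$. It therefore stops within $1/\tau$ steps, at an $(\eps,\tau)$-local minimum with $\Lambda\le e^{\eps/\tau}=n^{1/12}$. By \eqref{eq:oracle}, $\limsup_n\E R[f_S]\le R[u]$ for every trigonometric polynomial $u$. These are dense in $L^2$ of the input distribution, which proves consistency. \hfill$\square$

\section{Conclusions and discussion}
\label{sec:end}

We have shown that the choice of kernel can decide whether local optimality implies Bayes optimality for a network of fixed size. Below the exponent $m/(m-1)$, small oscillations in different layers can cooperate to reduce any residual. From this exponent on, a spurious minimum can persist in the two models considered, whatever the width of the second layer. For Gaussian KAFs, the step needed to escape by refining the dictionary scales as $\gamma^{-m/(2(m-1))+o(1)}$ in the worst case.

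Several questions remain open. The exact exponent is established only for two hidden layers with $H_1=m\ge3$, and for \eqref{eq:ka} with $m\ge3$. For deeper networks, a wider first layer or $m=2$, we have proved only the positive statement. Degenerate weights are not covered. Finally, our descent directions act at order $M+1$ in the perturbation, and the rate in Theorem~\ref{th:stat} is only logarithmic. We make no claim that SGD finds these directions, and it would be interesting to know whether its noise, combined with dictionary refinement, allows it to do so.

\end{document}
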